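# WITH REPLAY, EVERY UNCORRECTED MULTI-STEP RETURN OF FINITE MEAN LENGTH CAN FAIL, AND THE OUTCOME IS PSPACE-HARD TO PREDICT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uncorrected multi-step returns are biased under a fixed behavior policy, but one may hope that the bias disappears when a replay buffer follows the learner. We refute this for every step-size prior of finite mean, except the one-step return. Our learner is tabular. It starts with a long, uniformly random warm-up, collects one episode from each state-action pair per round, and replays its whole buffer uniformly. For a discount close enough to one, and with high probability, its greedy policy simulates any given monotone Boolean network on an MDP of linear size. Consequently it can keep a nearly worst policy forever, and deciding whether it ends up nearly optimal or nearly worst is PSPACE-hard. With a first-in-first-out buffer, the simulation lasts for a time exponential in the capacity. The finite-mean assumption cannot simply be dropped: an exactly fitted mixture of one-step and complete returns converges to the optimal value function when the buffer keeps all data.

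## 1 INTRODUCTION

Many reinforcement learning agents apply multi-step returns to replayed data without off-policy correction. Some use a fixed step size (Hessel et al., 2018), and others a geometric prior over step sizes (Peng & Williams, 1996). Fedus et al. (2020) found uncorrected returns especially useful with large buffers, where their justification is weakest.

Anonymous (2020, Theorem 2) observed that the uncorrected operator underestimates the optimal value when the replayed policies are suboptimal. That paper proposed replacing the prior by a greedy choice of step size. Its objection, however, concerns a frozen buffer. In a running agent the buffer contains the agent's own greedy policies, and better values should produce better data. The question is therefore whether some fixed prior becomes sound once this loop is closed.

We answer this for all priors of finite mean, for a tabular learner that samples all state-action pairs equally and keeps all its data. **Only the one-step return converges on every MDP.** Each of the others can keep a nearly worst policy forever, if the discount is close enough to one and the random warm-up is long enough. This includes the two-step return and the λ-return with arbitrarily small λ > 0.

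The failure is a case of a stronger fact. For each such prior, the learning process can simulate any monotone Boolean network, and hence any space-bounded computation. Its outcome is PSPACE-hard to predict, even on MDPs with two actions and a fixed discount in which maximizing the immediate reward is optimal.

The proof uses stale data as memory. Its active ingredient is a two-state gadget whose value error *grows* as old data lose weight. The growth may be tiny, but a ratchet accumulates it to any desired size.

## 2 PRELIMINARIES

### 2.1 MARKOV DECISION PROCESSES

We consider finite MDPs with transition kernel $\mathcal T$, rewards $r(s,a)$ and discount $\gamma<1$. The value after termination is zero. We write $V^\pi,Q^\pi,V^*,Q^*$ for the usual value functions and $\mathcal B^1$ for the one-step optimality operator.

### 2.2 MULTI-STEP VALUE ITERATION WITH REPLAY

A *prior* $p$ is the law of a step size $N\ge1$. For a distribution $\mathcal P$ over policies, the uncorrected operator is

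$$(\mathcal B_{\mathcal P}q)(s_0,a_0)=\mathbb E_{\pi\sim\mathcal P,\ N\sim p}\Big[\sum_{i<N}\gamma^ir_i+\gamma^N\max_aq(s_N,a)\Big].\tag{1}$$

It is a γ-contraction, with fixed point $Q_{\mathcal P}$. The empirical operator $\widehat{\mathcal B}_n$ averages the same $p$-weighted return over the stored episodes that start at $(s_0,a_0)$.

**Algorithm 1** Uncorrected Multi-Step Q-Learning with Replay

Input: a table $Q$, a learning rate $\alpha\in(0,1]$ and a warm-up length $n_0$. In round $n=1,2,\dots$:

1. Let $\pi_n$ be uniformly random if $n\le n_0$. Otherwise let it be greedy for $Q$, with arbitrary tie-breaking.
2. From every state-action pair, sample one episode that continues with $\pi_n$, and store it.
3. Apply $Q\leftarrow Q+\alpha(\widehat{\mathcal B}_nQ-Q)$ one or more times.

A *growing* buffer keeps all rounds, and a *FIFO* buffer keeps the last $n_0$. We measure time by $t=\log_2(n/n_0)$ in the first case and $t=2(n/n_0-1)$ in the second. Data older than $a$ time units then have weight

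$$w(a)=2^{-a}\qquad\text{or}\qquad w(a)=(1-a/2)_+ .$$

In both cases $w(1)=1/2$, $w(a)\le2^{-a}$ for $a\ge1$, $-w'\le1$, and $-w'\ge1/6$ on $(0,2)$.

### 2.3 POLICY ITERATION

**Convergence.** Without replay, the expected update is a form of optimistic policy iteration. Tsitsiklis (2002) proved convergence of synchronous Monte Carlo and TD(λ) versions. Kozuno et al. (2021) proved convergence for Peng's Q(λ) when each iteration moves a Markov behavior policy a fraction at least $1-\lambda$ towards the greedy policy. They list uncorrected $n$-step returns as unresolved. A replay buffer moves slowly, and it mixes whole trajectories rather than action probabilities.

**Counterexamples.** Monte Carlo control can fail under unequal update frequencies (Bertsekas & Tsitsiklis, 1996; Chen, 2026; Oliviers & Vinnicombe, 2026). Algorithm 1 treats all pairs equally.

**Hardness.** Fearnley & Savani (2015) proved PSPACE-hardness of predicting a convergent policy iteration algorithm. We borrow their architecture of a clock and two alternating banks of bits. Our gadgets work differently, since their memory is the buffer.

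## 3 REPLAY CIRCUITS

Fix a prior with $1<\mathbb EN<\infty$, and put

$$u=1/\mathbb EN,\qquad\bar u=1-u,\qquad\rho=1-p_1,\qquad c=\rho/100 .$$

We work with costs, the negatives of rewards.

### 3.1 GATES AND CELLS

A *circuit* has finitely many nodes $v$, each with a *signal* $O_v$. A *wire* is an expression $x=x_0+\sum_vx_vO_v$ with nonnegative coefficients and $\sum_vx_v\le1$. Taking this wire means paying $x_0$, then moving to $v$ with probability $x_v$ and terminating otherwise. Signals thus travel against the direction of episodes. There are two kinds of nodes, whose signals depend on a buffer $\mathcal P$.

**Gate.** The gate $\mathsf G[x,y]$ has one state. Actions 0 and 1 take the wires $x$ and $y$, whose values are the *action costs*. If μ is the probability of action 1 under $\mathcal P$, the signal is

$$O=u\min(x,y)+\bar u\big((1-\mu)x+\mu y\big).\tag{2}$$

**Cell.** The cell $\mathsf C[A,B]$ has an entry state $g$ and a second state $s$. At $g$, action 1 takes the wire $c+A$, and action 0 moves to $s$ for free. At $s$, action 1 takes the wire $y=\frac12+A$, and action 0 takes the wire $B$.

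Let $\mu_g,\mu_s$ be the buffer probabilities of action 1. Let $\mu_{0a}$ be the probability that one policy drawn from $\mathcal P$ plays 0 at $g$ and $a$ at $s$. The cost $q$ of action 0 at $g$ and the signal are

$$\begin{aligned}q&=p_1\min(B,y)+\rho\big((1-\mu_s)B+\mu_sy\big),\\
O&=u\min(q,c+A)+\bar u\mu_g(c+A)+u\rho(1-\mu_g)\min(B,y)+(\bar u-u\rho)(\mu_{00}B+\mu_{01}y).\end{aligned}\tag{3}$$

These are convex combinations, because $\mathbb EN\ge1+\rho$. In particular $O\ge\min(B,c)$.

A circuit is *leaky* if there are $C_0$ and $\kappa>0$ such that, from any node and under any policy, the episode ends within $C_0$ node visits with probability at least κ.

To turn a circuit into an MDP, put a waiting state in front of each node. It is free, and it enters the node with probability $1/M$ per step under either action. Set $\gamma=1-M^{-2}$.

**Lemma 1** *(realization) In a leaky circuit, (2) and (3) have a unique solution, which is Lipschitz in $\mathcal P$ for total variation. As $M\to\infty$, $-Q_{\mathcal P}$ converges to the action costs at all gate and cell states. The convergence is uniform in $\mathcal P$, and over circuits with common leak constants and a common bound on payments.*

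Proofs omitted from the main text are in Appendix A.

A *ζ-run* is a piecewise constant family of deterministic policies, indexed by $t\ge0$, in which every chosen action has cost within ζ of the minimum. Costs at time $t$ are computed from the buffer that weights past policies according to $w$, with the uniform policy at negative times. Signals in a run are continuous in $t$.

**Lemma 2** *(sampling) Suppose $-Q_{\mathcal P}$ is within $\zeta/4$ of the action costs for all $\mathcal P$. Then Algorithm 1 produces a ζ-run with probability $1-\exp(-\Omega(n_0))$. For a FIFO buffer this holds during the first $\exp(\Omega(n_0))$ rounds.*

### 3.2 LATCHES

A latch outputs $y$ for as long as enough of the buffer dates from times when $y$ was the cheaper input.

**Lemma 3** *(latch) Let $\vartheta\in(0,1)$ and $\eta,\Gamma>0$. There is an acyclic assembly of gates, with inputs $x,y$ and output $O$, that behaves as follows in every ζ-run with ζ small enough and $|x-y|\le\Gamma$. Let $\mu^-$ and $\mu^+$ be the buffer weights of the nonnegative times with $x>y+\eta$ and $x\ge y-\eta$ respectively, each increased by $w(t)/2$.*

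1. *$O$ lies between $x$ and $y$.*
2. *If $\mu^-\ge\vartheta+\eta$, then $|O-y|\le\eta$.*
3. *If $\mu^+\le\vartheta-\eta$ and $x\le y$, then $|O-x|\le\eta$.*
4. *If $\vartheta<u$, then $O\le y+\eta$.*
5. *All its states play 1 when $x>y+\eta$, and 0 when $x<y-\eta$. Playing 0 throughout leads to the wire $x$.*

Write $\mathsf L[x,y]$ for the latch with $\vartheta=u/100$ and $\mathsf H[x,y]$ for the latch with $\vartheta=1/2$. A *delay line* with input $Z_0$ consists of *taps* $Z_j=\mathsf H[Z_{j-1},\ell_j]$, for constant *levels* $\ell_1>\ell_2>\cdots$.

### 3.3 THE CONSTRUCTION

A *monotone Boolean network* has states $z^0,z^1,\dots\in\{0,1\}^b$. Each bit of $z^{j+1}$ is a fixed AND or OR of two, possibly equal, bits of $z^j$.

Given $\varepsilon\in(0,1/2)$, choose constants in the following order.

- Put $\beta=\bar uc$, $\delta=1/100$, $\xi=\beta/1000$ and $K=\lceil10/\varepsilon\rceil$.
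- Take an integer $d$ with $2^{-d}\le\min(\xi,u/200)$.
- Take an integer $k\ge4d$ so large that $\kappa:=20K/(\beta k)\le\min(\xi/10,1/K)$.
- Put $W=(2k+2)d$, $m=4W$, $m'=2m+4d$, $P=m+k-2$ and $h_i=\frac12+i\beta/20$.

All levels below are fixed before η, and ζ is chosen after η. We write $o(1)$ for errors that vanish with η, uniformly in time, in the run and in the Boolean network.

**Stage.** A stage with input $X$ contains:

- a gate $S=\mathsf G[X,3/2]$;
- a delay line $Z_1,\dots,Z_{m+k}$ with input $Z_0=S$ and levels $1+\bar u/4=\ell_1>\dots>\ell_{m+k}>1+\bar u/5$;
- cells $R_i=\mathsf C[Z_{m+i-1},Z_{m+i}]$ for $1\le i\le k$;
- a latch $U=\mathsf L[Z_{m+2},1/2]$.

A *ratchet* on this stage, with *base* $Y_0$, consists of the rungs

$$\widetilde Y_i=\mathsf L[Y_{i-1},\ h_{i-1}-c+0.35\beta+R_i],\qquad Y_i=\mathsf L[\widetilde Y_i,h_i],\qquad1\le i\le k .$$

The stage has its own ratchet, with base $U$. Its output is

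$$X'=(1-\kappa)\,\mathsf L[\kappa Y_k,\ 1+Z_{m+k-3}].$$

To see the intended behavior, let $X$ fall from high to low. The taps then fall one time unit apart. Each cell dips below $c$ and climbs back. A rung latches onto its cell during the dip and is lifted by the climb, which prepares the next rung. The output therefore rises, until the falling edge reaches $Z_{m+k-3}$ and cuts it off.

**Clock.** Take stages 0 and 1, each fed by the output of the other. Add a *starter*: a latch $F_0=\mathsf L[0,2/\kappa+1]$ followed by a delay line with taps $F_1,\dots,F_{40m+m'}$ and levels in $(2/\kappa,2/\kappa+1)$. Add $\frac\kappa2(F_{40m}+F_{40m+6})$ to the input of stage 0.

**Bits.** For each bit $i$ and each stage, add a ratchet with base $\frac12(U+\mathsf L[x_i,\frac12])$. Its signal $\kappa Y_k$ feeds a delay line of length $m'$, with levels in $(2.1,2.2)$ and last tap $D_i$. The wire $x_i$ reads the taps of the other stage. If bit $i$ is computed from bits $i'$ and $i''$, set

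$$x_i=D_i/4\ \text{ in stage 1},\qquad x_i=\omega_i(D_{i'}+D_{i''})+\kappa z_i^0F_{40m+m'}\ \text{ in stage 0},$$

with $\omega_i=1/4$ for OR and $\omega_i=1/8$ for AND.

**Readout.** The signal $Y_k$ of bit 1 in stage 0 also feeds a delay line of length $5P$, with levels in $(h_k-3,h_k-2)$ and last tap $D$. The start state $s^\circ$ is the state of the gate $\mathsf G[D,h_k-4]$.

**Lemma 4** *(cost bounds) The circuit is leaky, with constants independent of $b$. Action 0 is always free. Under any policy, the expected total cost is less than $7/\kappa$ from a ratchet base, and less than $\Gamma:=(K+7)/\kappa$ from any state.*

Signals and action costs are expected costs of policies, so this Γ serves in Lemma 3.

## 4 THEORETICAL ANALYSIS

We first show that the clock never stops, and then that it drives the Boolean network.

### 4.1 THE CLOCK

We use four terms.

- A latch is *quiet* when $x<y-\eta$.
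- A ratchet is *idle* at $t$ if all its latches are quiet on $[t-d,t]$.
- A stage is *at rest* at $t$ if, on $[t-d,t]$, its own latches are quiet and $X\le1/3$.
- A time is *safe* for a stage if $U\le0.4$ or all $R_i\ge c$.

Let $\varphi(r)=\min\{2,K(1+r/k)_+\}$. A signal $X$ is a *pulse with edge σ* on an interval if, at times $\sigma+r$ in that interval,

$$\begin{aligned}|\min(X,2)-\varphi(r)|&\le\xi&&(r\le-\delta),&X&\ge1-\xi&&(-\delta\le r\le2),\\X&\le1+5\xi&&(r\ge\delta),&X&\le\xi&&(r\ge W).\end{aligned}$$

**Lemma 5** *(a pulse produces a pulse) Let $\sigma\ge k$ and $t^*\ge\sigma+2$. Suppose a stage's own ratchet is idle on $[\sigma-d,\sigma]$, and its input is a pulse with edge σ on $[\sigma-k/2,t^*]$. There is a τ, independent of $t^*$, with $|\tau-\sigma-m-1|\le1/50$, such that the following hold up to time $t^*$. Put $\sigma'=\tau+k-3$.*

1. *Times in $[\sigma,\tau]$ and times from $\tau+d+3$ on are safe. Also $U\ge1/2$ on $[\tau+1,\tau+3/2]$.*
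2. *If a ratchet on this stage is idle at σ and has base at least $1/2$ on $[\tau+1,\tau+3/2]$, then $|Y_k-\beta(t-\tau)_+/20|\le1$ on $[\sigma,\sigma'+4]$.*
3. *The output is at most κ on $[\sigma,\tau]$. From σ on it is a pulse with edge $\sigma'$, even after adding $o(1)$. The stage is at rest from $\sigma'+W$ on.*

The output pulse meets the same tolerances as the input pulse, so errors do not accumulate around the loop.

**Lemma 6** *(clock) There are times $\sigma_0\in[20m,41m],\sigma_1,\dots$ such that, for every $f\ge0$, Lemma 5 applies to stage $f\bmod2$ with $\sigma=\sigma_f$, $\sigma'=\sigma_{f+1}$ and $t^*=\sigma_{f+1}+m/2$. In particular $|\sigma_{f+1}-\sigma_f-P|\le1/50$. Write $\tau^f$ for the corresponding τ. From time $2m$ on, every time is safe for a stage outside its own windows $[\tau^f,\tau^f+d+3]$.*

### 4.2 SIMULATION AND FAILURE

**Theorem 1** *(universality) Fix a prior with $1<\mathbb EN<\infty$ and $\varepsilon\in(0,1/2)$. There are $\gamma<1$ and $C$ with the following property. From any monotone Boolean network on $b$ bits, with its initial state, one can compute in polynomial time an MDP with at most $Cb$ states, two actions, discount γ and rewards in $[-1,0]$. It has $V^*\equiv0$, and $V^\pi(s^\circ)\ge-1$ for every π.*

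*For any fixed learning rate and initial table, Algorithm 1 satisfies the following with probability $1-\exp(-\Omega(n_0))$.*

1. *At increasing times $t_j\le C(j+1)$, its actions at $b$ designated states equal $z^j$.*
2. *If $z_1^j=1$ for all $j\ge j_0$, its policy has $V^\pi(s^\circ)\le-1+\varepsilon$ at all times $t\ge C(j_0+1)$.*
3. *If $z_1^j=0$ for all $j\ge j_0$, its policy has $V^\pi(s^\circ)\ge-\varepsilon$ at all those times.*

*These statements hold forever with a growing buffer, and during the first $\exp(\Omega(n_0))$ rounds with a FIFO buffer. The constants in Ω may depend on the MDP and the learner's inputs.*

**Corollary 1** *(classification) Among priors of finite mean, Algorithm 1 with a growing buffer converges almost surely to $Q^*$, for every finite MDP and every $n_0$, if and only if $p_1=1$.*

Proof: If $p_1=1$, then $\widehat{\mathcal B}_n\to\mathcal B^1$, and the table tracks the empirical fixed point as in the proof of Lemma 2. Otherwise apply Theorem 1 to one bit that is always 1. □

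**Corollary 2** *(hardness) Fix a prior and ε as in Theorem 1, and use a growing buffer. Given an MDP with the discount of that theorem, it is PSPACE-hard to distinguish between the following cases: with probability tending to one as $n_0\to\infty$, the learner's value at $s^\circ$ is eventually always at least $-\varepsilon$; or, in the same sense, it is eventually always at most $-1+\varepsilon$.*

Proof: Take a Boolean circuit that computes the next configuration of a polynomial-space machine. Carrying every bit together with its negation makes it monotone (Goldschlager, 1977). Arrange it in layers of fan-in two, identify the last layer with the first, and make every gate a bit. Start with the initial configuration in the first layer and zeros elsewhere. Add a bit $z_1$, initially 0, that is updated to the OR of itself and the first layer's acceptance bit. It is eventually 1 if the machine accepts, and always 0 otherwise. □

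The greedy step size of Anonymous (2020) solves all these instances. In them $Q^*=r$, and at $Q^*$ no multi-step return exceeds the first reward. The sampled maximum over step sizes is therefore a γ-contraction that fixes $Q^*$ for every buffer. This uses $V^*\equiv0$ and $r\le0$; in general stochastic MDPs that maximum can be biased upward.

### 4.3 CONVERGENCE

One family of infinite-mean priors escapes the construction. It is the mixed Monte Carlo update used by Bellemare et al. (2016).

**Theorem 2** *(one-step and complete returns) Let $p_1\in(0,1)$ and $p_\infty=1-p_1$, and suppose complete discounted returns are observed. Use a growing buffer, and replace step 3 by the exact fixed point $Q_n$ of $\widehat{\mathcal B}_n$. Then $Q_n\to Q^*$ almost surely in every finite discounted MDP.*

| Prior | Outcome with a growing buffer |
|---|---|
| One-step | Converges to $Q^*$ |
| $n$-step ($n\ge2$), λ-return ($0<\lambda<1$), any other of finite mean | Can stay nearly worst; PSPACE-hard to predict |
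| One-step mixed with complete returns, fitted exactly | Converges to $Q^*$ |

Table 1: Uncorrected returns with replay, in the worst case over MDPs and discounts.

## 5 CONCLUSION

For Algorithm 1 with a growing buffer, no tuning of a finite-mean multi-step prior guarantees convergence. Unless P = PSPACE, no efficient test on the MDP predicts the outcome either. These are worst-case statements. The constants are very large and the discount is very close to one, so they do not show that the failure is common in practice. Other infinite-mean priors, and other ways of collecting data, remain open.

## A THEOREM PROOFS

**Proof of Lemma 1:** Write (2) and (3) as $O=\Phi_{\mathcal P}(O)$. Each coordinate is a minimum of affine maps, whose linear parts are node-to-node transition probabilities of policies. Hence $\Phi_{\mathcal P}$ is nonexpansive, and its $C_0$-th power is a $(1-\kappa)$-contraction. This gives uniqueness and Lipschitz dependence. It also shows that a vector with residual $\epsilon$ is within $C_0\epsilon/\kappa$ of $O$.

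Let $E=-Q_{\mathcal P}$, and let $\tilde O_v$ be its value at the waiting state of $v$. Let $J_r(s)$ be the expected discounted cost of drawing $\pi\sim\mathcal P$, following it for $r$ steps from $s$, and then paying $\min_aE$. All these quantities are costs of nonstationary policies, so leakiness bounds them uniformly. In this proof, $o(1)$ refers to $M\to\infty$.

In $r$ steps, a waiting state is left with probability at most $r/M$. By dominated convergence over $N$, an action taking a wire $x$ therefore has $E=x(\tilde O)+o(1)$. In the same way, up to $o(1)$ and with wires evaluated at $\tilde O$:

- At a gate, $J_0=\min(x,y)$, and $J_r=(1-\mu)x+\mu y$ for fixed $r\ge1$.
- In a cell, $E(g,0)=\gamma\sum_Np_NJ_{N-1}(s)=q$, so $J_0(g)=\min(q,c+A)$.
- $J_1(g)=\mu_g(c+A)+(1-\mu_g)\min(B,y)$.
- $J_r(g)=\mu_g(c+A)+\mu_{00}B+\mu_{01}y$ for fixed $r\ge2$.

Let $s_v$ be the entry state of $v$, and put $\chi=\gamma(1-1/M)$. Conditioning (1) on the time of entry gives

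$$(1-\mathbb E\chi^N)\,\tilde O_v=\frac\gamma M\,\mathbb E\sum_{j=1}^N\chi^{j-1}J_{N-j}(s_v).$$

Since $\mathbb EN<\infty$, we have $M(1-\mathbb E\chi^N)\to\mathbb EN$, and

$$\tilde O_v=\sum_{r\ge0}u\Pr(N>r)J_r(s_v)+o(1).$$

The weights of $r=0$, $r=1$ and $r\ge2$ are $u$, $u\rho$ and $\bar u-u\rho$. Thus $\tilde O=\Phi_{\mathcal P}(\tilde O)+o(1)$, with the stated uniformity. □

**Proof of Lemma 2:** The operator $\widehat{\mathcal B}_n$ is affine in the vector $\max_aq(\cdot,a)$. Its finitely many coefficients are averages of bounded terms, one per stored round. The conditional mean of each term is the corresponding coefficient for that round's policy. Let $\mathcal P_n$ be the empirical distribution of the stored policies.

By Azuma's inequality and contraction, the fixed point $\widehat Q_n$ is within $\zeta/16$ of $Q_{\mathcal P_n}$, except with probability exponentially small in the number of stored rounds. Take a union bound over all $n\ge n_0$, or over $\exp(\Omega(n_0))$ rounds for FIFO.

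In one round, $\widehat Q_n$ moves by $O(1/\text{number of stored rounds})$. Each sweep contracts the distance to it by $1-\alpha(1-\gamma)$. The table is therefore within $O(1/n_0)$ of $\widehat Q_n$ for $n\ge n_0$, and within $O(1/n)$ for a growing buffer.

Finally, play $\pi_{n+1}$ between the times of rounds $n$ and $n+1$. On this interval the continuous-time buffer is within $O(1/n_0)$ of $\mathcal P_n$. For large $n_0$, the negated table is within $\zeta/2$ of the action costs, so greedy choices form a ζ-run. □

**Proof of Lemma 3:** Take Λ large, $\Lambda'=\lceil\bar u\vartheta\Lambda\rceil$ and $\theta=\Lambda^{-2}$. For $0\le i<\Lambda$ and $0\le j<\Lambda'$, put

$$O_{ij}=\mathsf G[x_{ij},y_{ij}],\qquad x_{ij}=\theta x+(1-\theta)O_{i+1,j},\qquad y_{ij}=\theta y+(1-\theta)O_{i+1,j+1}.$$

The boundary values are $O_{i\Lambda'}=y$, and $O_{\Lambda j}=x$ for $j<\Lambda'$. The output is $O_{00}$. All signals are convex combinations of $x$ and $y$, which proves part 1.

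Suppose $x\le y$. We show by backward induction on $i$ that $y_{ij}-x_{ij}\ge\theta^2(y-x)$. It suffices to show $O_{i+1,j+1}-O_{i+1,j}\ge-\theta(y-x)$. At the boundary, the left side is nonnegative. Elsewhere, the induction hypothesis gives

$$O_{i+1,j}\le y_{i+1,j}=x_{i+1,j+1}+\theta(y-x)\le O_{i+1,j+1}+\theta(y-x).$$

For $x\ge y$ all inequalities reverse. Part 5 follows if $\zeta<\theta^2\eta$.

By (2), the weight of $y$ in $O_{00}$ is the probability that a certain walk exits through $y$. At $(i,j)$ this walk takes action 1 with probability $u\mathbf 1\{x>y\}+\bar u\mu_{ij}$, where $\mu^-\le\mu_{ij}\le\mu^+$ by part 5. Apart from an event of probability at most $\Lambda\theta$, it exits through $y$ exactly when it takes action 1 at least $\Lambda'$ times in Λ steps.

In part 2, each step has probability at least $\bar u(\vartheta+\eta)$ of action 1. In part 3 this probability is at most $\bar u(\vartheta-\eta)$. In part 4 we may assume $x>y$, and it is at least $u>\bar u\vartheta$. Binomial comparison and Hoeffding's inequality finish the proof. □

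**Proof of Lemma 4:** Every action-0 wire has constant term zero. An episode leaves a latch through one of its inputs, so for expected costs a latch is a randomized choice between them.

Call the stage inputs and the wires $x_i$ *junctions*. Within boundedly many node visits, an episode ends or reaches a junction. There it ends, or enters the acyclic starter, with probability at least κ. This proves leakiness.

Let $V$ be the largest expected cost from a junction. From a tap $Z_j$, a cell or a ratchet base, the cost is at most $V+2$. From the top of a ratchet it is at most $h_k+V+2$, since only one rung is paid. The starter adds at most 3 to a junction. As $\kappa h_k=K+\kappa/2$, we get

$$V\le\max\{(1-\kappa)V+6,\ \kappa V+K+4\}.$$

Hence $V\le6/\kappa$, which gives both bounds. □

**Four basic facts.** From now on, strict comparisons of signals hold with margins independent of η. By Lemma 3(3), a latch that is quiet on $[t-d,t]\subset[0,\infty)$ *passes* at $t$, meaning that it outputs $x+o(1)$. By Lemma 3(4), $Y_i\le h_i+o(1)$ in every ratchet, including $i=0$.

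**(F1)** *If the input of a delay line exceeds its first level on $[a,a']$, with $a'-a\ge3$, then tap $j$ is at least $\ell_j-o(1)$ on $[a,a'+j/2]$. If the input is below all levels on $[a,a']$, then tap $j$ equals the input up to $o(1)$ on $[a+j+1,a']$.*

Both follow by induction along the line. The first uses $w(1/2)-w(3)>1/2$. In the second, each latch passes $1+o(1)$ time units after it becomes quiet.

**(F2)** *Suppose that at each time in $[a,a']$, a ratchet has $Y_0\le0.46$ or all $R_i\ge c$. Then it is idle on $[a+2kd,a']$, and on all of $[a,a']$ if it is idle at $a$. The hypothesis holds at safe times.*

If all earlier latches pass, the next has first input $Y_0+o(1)$. Its second input is at least $0.49$, and at least $\frac12+\beta/20$ when all $R_i\ge c$. So it is quiet, and we induct along the $2k$ latches. For the last sentence, every base is at most $\frac12(U+\frac12)+o(1)$. Note that an idle ratchet has $Y_k\le\frac12+o(1)$.

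**(F3)** *If $X\le1/3$ on $[a,a']$, the stage is at rest on $[a+m+2W,a']$, and on all of $[a,a']$ if it is at rest at $a$. At rest its output is at most κ.*

The gate $S$ plays 0, so $S\le X+2\xi$ after $d$ time units. The delay line then passes by (F1), so $U\le0.4$ after $d$ more units. Then (F2) applies, and the output latch becomes quiet. If the stage is already at rest, none of these steps needs a delay.

**(F4)** *Suppose a stage is at rest at $a\le\sigma-k$, and its input is a pulse with edge σ on $[a,a']$, where $a'\le\sigma+2$. On $[a,a']$ all times are safe, its ratchet is idle, and its output is at most κ.*

While $\varphi\le0.3$, use (F3). Afterwards $X\ge0.29$, so all $Z_j\ge0.29$ and all $R_i\ge c$. By (F2) the ratchet stays idle, and hence the output latch stays quiet.

**Proof of Lemma 5:** All statements are restricted to $t\le t^*$. Write $r=t-\sigma$.

*Step 1: the gate sharpens the edge.* The gate $S$ plays 1 for $-k/2\le r\le-\delta$ and 0 for $r\ge\delta$. Its buffer probability satisfies $\mu\ge0.9$ for $|r|\le\delta$. For $r\ge\delta$ it is nonincreasing, with

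$$w(r+\delta)-w(r+k/2)\le\mu\le w(r-\delta).$$

For $\delta\le r\le3/2$, its derivative is $-\mu\ln2$ for a growing buffer and $-1/2$ for FIFO. Both are at most $-1/6$. Hence $\mu=1/2$ at a unique time $\tau^\circ$ in this range, and $|\tau^\circ-\sigma-1|\le1/50$.

By (2), $S\ge3/2$ for $-k/2\le r\le-\delta$, and

$$S\ge1-\xi+\bar u\mu/2\quad(-\delta\le r\le2),\qquad S\le1+5\xi+\bar u\mu/2\quad(r\ge\delta).$$

Since $5\xi<\bar u\delta/24$, we have $S>\ell_1$ on $[\sigma-k/2,\tau^\circ-\delta/2]$ and $S<\ell_1$ from $\tau^\circ+\delta/2$ on. From $\tau^\circ+1$ on, $\mu\le0.26$, so $S$ is below all levels. For $r\ge W$ we have $S\le3\xi$.

*Step 2: the edge travels.* Put $\delta_j=\delta(1-2^{-j-1})$. Suppose $Z_j>\ell_{j+1}$ on $[\sigma-k/2,\tau^\circ+j-\delta_j]$ and $Z_j<\ell_{j+1}$ from $\tau^\circ+j+\delta_j$ on. Step 1 gives this for $j=0$.

On the first interval $Z_{j+1}\ge\ell_{j+1}$, with equality up to $o(1)$ from σ on. From the end of that interval until $\tau^\circ+j+1-\delta_{j+1}$, latch $j+1$ has

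$$\mu^-\ge w(1-\delta2^{-j-2})-w(k/2+j)\ge\tfrac12+2^{-j}\big(\delta/24-2^{-k/2}\big)>\tfrac12 ,$$

so it holds its level. From $\tau^\circ+j+1+\delta_{j+1}$ on, it has $\mu^+\le w(1+\delta2^{-j-2})<1/2$, so it outputs $S+o(1)$. This continues the induction.

Put $\tau=\tau^\circ+m$ and $\tau_i=\tau+i$. For $0\le i\le k$ we obtain

$$Z_{m+i}=\ell_{m+i}+o(1)\ \text{ on }[\sigma,\tau_i-\delta],\qquad Z_{m+i}\le4\xi\ \text{ from }\tau_i+\delta\text{ on}.\tag{4}$$

Thus $R_i\ge c$ on $[\sigma,\tau_i-\delta]$. Also $U\ge1/2$ on $[\sigma,\tau_2-\delta]$, and $U\le5\xi$ from $\tau_2+\delta+d$ on. This proves part 1.

*Step 3: each cell dips and climbs.* Consider cell $i$. If $s$ plays 1, then $q\ge\frac12+A-\zeta$, so $g$ plays 1 as well. The pair $(0,1)$ therefore occurs only in the warm-up, and $\mu_{01}\le\xi$. By (4), there are three phases.

- On $[\sigma,\tau_{i-1}-\delta]$ we have $A>B$, so $s$ plays 0. From $\sigma+d$ on, $\mu_s\le\xi$. Then $q\le B+\xi<c+A$, so $g$ plays 0.
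- On $[\tau_{i-1}+\delta,\tau_i-\delta]$ we have $A\le4\xi$ and $B\ge1$, so both states play 1.
- On $[\tau_i-\delta,\tau_i+3/2]$, the data from $[\tau_i-0.45,\tau_i-\delta]$ give $\mu_s\ge0.07$. Then $q\ge0.035\rho>c+A$, so $g$ still plays 1.

On $[\tau_i+\delta,\tau_i+3/2]$ it follows that $|1-\mu_g-w(t-\tau_{i-1})|\le\delta+\xi$. There $A,B\le4\xi$, and (3) gives $|R_i-c+\beta(1-\mu_g)|\le5\xi$. Hence

$$\big|R_i-c+\beta\,w(t-\tau_{i-1})\big|\le\beta/50.\tag{5}$$

*Step 4: the ratchet rises.* Let $\Delta_i=[\tau_i+0.1,\tau_i+0.2]$, and let $y_i$ be the second input of $\widetilde Y_i$. By (5), $w(1.2)\ge0.4$ and $w(2)\le0.25$,

$$y_i\le h_{i-1}-0.03\beta\ \text{ on }\Delta_i,\qquad y_i\ge h_{i-1}+0.08\beta>h_i\ \text{ on }\Delta_{i+1}.$$

Suppose $Y_{i-1}\ge h_{i-1}$ on $\Delta_i$, as is assumed for $i=1$. Throughout $[\tau_i+0.2,\tau_i+1.2]$, the interval $\Delta_i$ has weight at least $1/60>u/100$. Hence $\widetilde Y_i=y_i+o(1)$ there, and $Y_i\ge h_i$ on $\Delta_{i+1}$. By induction this holds for every rung.

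The input $y_i$ and all later second inputs are at least $h_{i-1}-c$. By Lemma 3(1), $Y_k\ge h_{i-1}-c-o(1)$ on $[\tau_i+0.1,\tau_i+1.2]$.

Conversely, on $[\sigma,\tau_i-\delta]$ we have $R_j\ge c$ for all $j\ge i$. Those rungs were quiet on $[\sigma-d,\sigma]$, and they stay quiet because $Y_{j-1}\le h_{j-1}+o(1)$. So $Y_k\le h_{i-1}+o(1)$ there. Together with $0\le Y_k\le h_k+o(1)$, these bounds prove part 2.

*Step 5: the output.* Put $r'=t-\sigma'$. By part 2, the stage's own ratchet satisfies

$$|\kappa Y_k-K(1+r'/k)_+|\le2\kappa\quad\text{on }[\sigma,\sigma'+4].$$

For $r'\le-\delta$, the second input of the output latch exceeds $2+\bar u/5$. This latch was quiet on $[\sigma-d,\sigma]$, so it passes as long as $K(1+r'/k)\le2$. In particular $X'\le\kappa$ until τ, since $Y_k\le\frac12+o(1)$ there. Afterwards, until $r'=-\delta$, the latch outputs at least $2-2\kappa$. Hence $|\min(X',2)-\varphi(r')|\le4\kappa+o(1)$ for $r'\le-\delta$.

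For $-\delta\le r'\le2$, both inputs are at least 1, so $X'\ge1-\kappa$. For $r'\ge\delta$, Lemma 3(4) and (4) give $X'\le1+4\xi+o(1)$.

From $\tau_k+\delta$ on, the delay line and $U$ are quiet and all times are safe. By (F2), the ratchet is idle $2kd$ units later, and the output latch passes after $d$ more. Thus from $\sigma'+W$ on the stage is at rest and $X'\le\kappa$. □

**Proof of Lemma 6:** *The starter.* The latch $F_0$ has $\mu^\pm=w(t)/2$. It falls from its level to $o(1)$ at the time $a_0\le d$ with $w(a_0)=u/50$, up to an $o(1)$ error in time. If $F_{j-1}$ falls at $a_{j-1}$, then afterwards latch $j$ has

$$\mu^\pm=w(t-a_{j-1})-w(t)/2+o(1).$$

The main term crosses $1/2$ once, with negative slope, at some $a_j\in[a_{j-1}+\frac12,a_{j-1}+1]$. Thus $\kappa F_j\in[2-o(1),2+\kappa]$ before $a_j-o(1)$, and $\kappa F_j=o(1)$ after $a_j+o(1)$. Put $\sigma_0=a_{40m}$.

Let $T_f=\sigma_f+m/2$. We prove by induction that stage $f\bmod2$ satisfies the hypotheses of Lemma 5 with $\sigma_f$ and $t^*=T_f$, and that the other stage is at rest at $T_f$.

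*Base case.* Until $\sigma_0+2$, the starter keeps the input of stage 0 above $0.9$, so all its $R_i\ge c$. By (F2), its ratchet is idle and its output is at most κ on $[W,\sigma_0+2]$. By (F3), stage 1 is at rest from time $2m$ for as long as that output stays at most $1/3$.

While this lasts, the input of stage 0 is the starter's contribution plus at most κ. From $\sigma_0-k/2$ on, this is a pulse with edge $\sigma_0$. Lemma 5 then improves the bound $1/3$ to κ at times up to $T_0$. By continuity, the bound $1/3$ cannot fail by time $T_0$.

*Inductive step.* Let $X$ and $X'$ be the input and output of stage $f\bmod2$. Let $t^*\le T_{f+1}$ be maximal with $X\le\xi$ on $[T_f,t^*]$. By Lemma 5, $X'$ is a pulse with edge $\sigma_{f+1}$ on this interval. The starter's contribution is now $o(1)$.

The other stage is at rest at $T_f\le\sigma_{f+1}-k$. Applying (F4) and then Lemma 5 to it gives $X\le\kappa+o(1)<\xi$ on $[T_f,t^*]$. By continuity $t^*=T_{f+1}$. So the other stage satisfies the hypotheses for $f+1$, and stage $f\bmod2$ is at rest at $T_{f+1}\ge\sigma_{f+1}+W$.

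The statement about safe times follows from the base case, (F4) and Lemma 5(1). □

**Proof of Theorem 1:** Consider a ζ-run, and let $I_f=[\tau^f-d,\tau^f+d+3]$. We claim that throughout $I_f$, in stage $f\bmod2$,

$$x_i\ge0.52\ \text{ if }z_i^{\lfloor f/2\rfloor}=1,\qquad x_i\le0.3\ \text{ otherwise}.\tag{6}$$

By Lemma 6 and (F2), all ratchets on that stage are idle on $[\sigma_{f-1}+W,\tau^f]$ if $f\ge2$, and on $[3m,\tau^f]$ if $f\le1$.

On $I_0$, the taps $D_i$ of stage 1 are therefore at most κ, by (F1). The tap $F_{40m+m'}$ is high throughout $I_0$, and it has fallen before $I_2$. This proves (6) for $f=0$.

Assume (6) for $f$, and consider the ratchet of bit $i$ in stage $f\bmod2$.

- *The bit is 1.* The base is at least $1/2$ on $[\tau^f+1,\tau^f+3/2]$. By Lemma 5(2), $Y_k>h_k-2$ on $[\sigma_{f+1},\sigma_{f+1}+3]$. By (F1), $D_i\ge2.1$ on $I_{f+1}$. The ratchet is idle again there, so also $D_i\le2.2$.
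- *The bit is 0.* The latch $\mathsf L[x_i,\frac12]$ passes on $[\tau^f,\tau^f+d+3]$, so the base is at most $0.41$ there. By (F2), the ratchet stays idle until $\tau^{f+2}$. This idle period begins more than $m'+1$ units before $I_{f+1}$. By (F1), $D_i\le\kappa$ on $I_{f+1}$.

Substituting into the definition of $x_i$ proves (6) for $f+1$. Each estimate involves a bounded number of latches, and (6) contains no $o(1)$ term. One choice of η therefore works for all $b$ and $f$.

Designate the entry states of the latches $\mathsf L[x_i,\frac12]$ in stage 0, and put $t_j=\tau^{2j}$. Part 1 follows from (6) and Lemma 3(5).

Suppose bit 1 is 1 from $j_0$ on. The input of the readout line then exceeds all its levels for three time units in every period of length at most $2P+1$. By (F1), $D>h_k-3$ from $\sigma_{2j_0+1}$ on. So $s^\circ$ plays 1 and pays $h_k-4>(K-1)/\kappa$.

Suppose bit 1 is 0 from $j_0$ on. Its ratchet in stage 0 is idle from $\sigma_{2j_0}$ on. After $5P+1$ further units, the start state, the readout line and this ratchet all play 0. The episode reaches the ratchet base for free, and costs less than $7/\kappa$ by Lemma 4.

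Divide all costs by Γ. Since $8/(K+7)<\varepsilon$, this gives parts 2 and 3 and the bounds on rewards and values. Discounting only lowers the upper bounds on costs, and it does not affect the immediate payment at $s^\circ$. Action 0 is free, so $V^*\equiv0$.

Lemmas 1 and 4 provide one $M$ for all $b$, and Lemma 2 transfers the conclusions to Algorithm 1. The MDP consists of a fixed part and one block of fixed size per bit, with rewards and probabilities drawn from a fixed finite list. Each state has boundedly many successors and γ is fixed. The list can thus be rounded to rationals, preserving zeros, with a uniformly negligible change in $Q_{\mathcal P}$ and in policy values. □

**Proof of Theorem 2:** We adapt the residual argument of Tsitsiklis (2002) to a surrogate problem with discount $p_1\gamma$, of the kind used by Efroni et al. (2018). Here $o(1)$ is almost sure, as $n\to\infty$.

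Let $\widehat{\mathcal T}_n$ be the empirical kernel of first transitions and $\widehat{\mathcal B}^1_n$ its optimality operator. Let $G_n$ be the table of mean stored returns, and put $D_n=Q_n-G_n$. Then

$$Q_n=p_1\widehat{\mathcal B}^1_nQ_n+(1-p_1)G_n.\tag{7}$$

For every deterministic π, this implies

$$D_n\ge\Psi_\pi(\widehat{\mathcal T}_n,G_n):=p_1\big(I-p_1\gamma\widehat{\mathcal T}_n^\pi\big)^{-1}\big(r+\gamma\widehat{\mathcal T}_n^\pi G_n-G_n\big),$$

with equality for the greedy policy $\pi=\pi_{n+1}$ when $n\ge n_0$. The map $\Psi_\pi$ is smooth and affine in its second argument, and $\Psi_\pi(\mathcal T,Q^\pi)=0$.

In the next round, $(\widehat{\mathcal T}_n,G_n)$ moves a fraction $1/(n+1)$ towards a bounded sample with conditional mean $(\mathcal T,Q^{\pi_{n+1}})$. Since $\widehat{\mathcal T}_n\to\mathcal T$, Taylor expansion gives

$$(n+1)D_{n+1}\ge nD_n+\epsilon_{n+1}+o(1),$$

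where the $\epsilon_n$ are bounded martingale differences. Summing shows $D_n\ge-o(1)$.

By (7), $p_1(\widehat{\mathcal B}^1_nQ_n-Q_n)=(1-p_1)D_n$, so $\mathcal B^1Q_n\ge Q_n-o(1)$. Iterating the evaluation operator of the greedy policy gives $Q^{\pi_{n+1}}\ge\mathcal B^1Q_n-o(1)$.

Let $\Delta=\limsup_n\|(Q^*-Q_n)_+\|_\infty$. Both $\mathcal B^1Q_n$ and $Q^{\pi_{n+1}}$ are at least $Q^*-\gamma\Delta-o(1)$. By the martingale law of large numbers, so is $G_n$. Equation (7) yields $\Delta\le\gamma\Delta$, hence $\Delta=0$. Finally $G_n\le Q^*+o(1)$, so (7) and contraction give $Q_n\le Q^*+o(1)$. □
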